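# Short Proofs for Conditional Dirichlet Processes and Functional Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Lee, Lee, Lee and Jo (2025), which identifies the posterior of a functional condition model under a conditional Dirichlet process (cDP) prior. We regard the value of the functional as one more observation from an unconstrained Dirichlet process and reveal the observations one at a time. The posterior is then read off from the chain rule. We also shorten the proofs of their two asymptotic normality theorems, for the general model and for quantiles. As a byproduct, we give conditions under which the posterior formula holds at a prescribed value of the functional, and we show that some such condition is needed.

## 1 Introduction

The Dirichlet process of Ferguson (1973) owes much of its use in Bayesian nonparametrics to two updating rules. The posterior is obtained by adding a unit mass at each observation to the base measure. The next observation is drawn from the updated measure, as in a Pólya urn (Blackwell and MacQueen 1973).

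Lee et al. (2025) condition the process on the value of a functional, so that the prior of that functional can be chosen freely. The simplest form of their model is

$$
\theta\sim\pi,\qquad F\mid\theta\sim\mathcal D_\alpha(dF\mid g^*=\theta),\qquad y_1,\dots,y_n\mid F,\theta\overset{iid}{\sim}F. \tag{1}
$$

Their main result, Theorem 3.1, gives the posterior in a more general model, which has covariates and a parameter defined by an equation. Its proof has three stages. A conjugacy lemma for the cDP is derived from the disintegration theory of Chang and Pollard (1997). The law of the urn is then expanded over partitions. Finally, variables are changed within each partition.

We replace these stages by one factorization of the unconstrained model. Like theirs, our argument uses Ferguson's conjugacy and exchanges the order of two conditionings. Here, however, imposing the constraint amounts to dividing a joint density by a marginal density. Only one draw from the urn is considered at a time, so no distribution on partitions appears.

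The ideas have precedents. Dickey (1971) expressed the effect of a point constraint as a ratio of posterior to prior densities, and the ratio found by Lee et al. is an instance of this Savage–Dickey ratio. Marin and Robert (2010) explained how that ratio depends on versions of the densities. Kessler, Hoff and Dunson (2015) represented priors of the form (1) as reweighted unconstrained priors. The product of base densities over distinct observations goes back to Antoniak (1974). It appears in the location models of Doss (1985), who imposed a zero median, and of Diaconis and Freedman (1986).

For asymptotic normality we use the classical Laplace method, with the same division of the parameter space as Miller (2021) and Lee et al. For quantiles, Hjort and Walker (2009) obtained Bernstein–von Mises theorems for the closely related multinomial substitute likelihood.

Section 2 recalls the cDP. Section 3 states the posterior theorem and the general normal limit. Section 4 treats quantiles, and Section 5 concludes. All proofs are in the supplementary material at the end.

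## 2 The Conditional Dirichlet Process

Let $\mathcal X$ be a Borel subset of a Euclidean space. Let $\alpha=A\bar\alpha$, where $A>0$ and $\bar\alpha$ is a probability measure on $\mathcal X$. If $F\sim\mathcal D_\alpha$ and $\epsilon_1,\epsilon_2,\ldots\mid F\overset{iid}{\sim}F$, then Theorem 1 of Ferguson (1973) states that

$$
F\mid\epsilon_1,\dots,\epsilon_n\sim\mathcal D_{\alpha+\sum_{i\le n}\delta_{\epsilon_i}}. \tag{2}
$$

Taking the mean in (2) gives the urn rule

$$
\epsilon_i\mid\epsilon_1,\dots,\epsilon_{i-1}\sim\frac{\alpha+\sum_{j<i}\delta_{\epsilon_j}}{A+i-1}. \tag{3}
$$

The main proof uses nothing else about the Dirichlet process.

Let $g$ be a measurable functional with values in a Euclidean space, and let $F\sim\mathcal D_\beta$. We write $h(u;g,\beta)$ for the Lebesgue density of $g(F)$. The cDP at *level* $u$, denoted $\mathcal D_\beta(dF\mid g=u)$, is the regular conditional distribution of $F$ given $g(F)=u$. The disintegration used by Lee et al. is the product of these two objects, so the two definitions of the cDP agree. Both objects are determined only for almost every $u$.

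## 3 The Functional Condition Model

### 3.1 The model

We observe responses $\mathbf y=(y_1,\dots,y_n)$ at fixed covariates $x_1,\dots,x_n$. The errors $\epsilon_i=t(y_i,x_i,\theta)$ are i.i.d. from $F$, and $\theta\in\Theta\subseteq\mathbb R^k$ is tied to $F$ by an equation $g_\theta(F)=0$. Lee et al. carry a second parameter $\nu$ whose prior is a point mass at zero. We suppress it, so that $g_\theta(F)$ is their $g(F,(\theta,0))$.

As in their paper, $\bar\alpha$ has a density $a$, and the equation $t(y,x,\theta)=\epsilon$ determines $y$. When $\epsilon\sim\bar\alpha$, this $y$ has density

$$
b(y;x,\theta)=a(t(y,x,\theta))\,\bigl|\det\partial_y t(y,x,\theta)\bigr|.
$$

### 3.2 The prior and posterior

We use the two assumptions of Lee et al.

**A1** For each $\theta$, the density $h(\cdot\,;g_\theta,\alpha)$ exists and is positive on the range of $g_\theta$.

**A2** For all $\theta$ and all data, $\epsilon_i=\epsilon_j$ if and only if $y_i=y_j$.

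It is useful to display the level. With a prior density $\pi$, the model at level $u$ is

$$
\theta\sim\pi,\qquad F\mid\theta\sim\mathcal D_\alpha(dF\mid g_\theta=u),\qquad t(y_i,x_i,\theta)\mid F,\theta\overset{iid}{\sim}F. \tag{4}
$$

Here $\pi$ is restricted to those $\theta$ with $h(u;g_\theta,\alpha)>0$, and levels at which no prior mass remains are ignored. By A1 this is no restriction when $u=0$.

Let $y_1^*,\dots,y_m^*$ be the distinct responses, and let $x_l^*$ be the covariate at the first occurrence of $y_l^*$. Put

$$
F_{n,\theta}=\frac1n\sum_{i=1}^n\delta_{t(y_i,x_i,\theta)},\qquad
B_\theta(\mathbf y)=\prod_{l=1}^m b(y_l^*;x_l^*,\theta),\qquad
R_{\theta,u}(\mathbf y)=\frac{h(u;g_\theta,\alpha+nF_{n,\theta})}{h(u;g_\theta,\alpha)}.
$$

As in the original statement, the density in the numerator is taken to exist. We fix arbitrary jointly measurable versions of all densities and conditional distributions.

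**Theorem 3.1** (posterior; Lee et al. 2025, Theorem 3.1). *Assume A1 and A2. For every level $u$ outside a Lebesgue null set, the following hold in model (4).*

*(i) (joint posterior)*
$$
\pi(dF,d\theta\mid\mathbf y)\propto\mathcal D_{\alpha+nF_{n,\theta}}(dF\mid g_\theta=u)\,B_\theta(\mathbf y)\,R_{\theta,u}(\mathbf y)\,\pi(\theta)\,d\theta .
$$

*(ii) (conditional posterior of $F$)*
$$
\pi(dF\mid\mathbf y,\theta)=\mathcal D_{\alpha+nF_{n,\theta}}(dF\mid g_\theta=u).
$$

*(iii) (marginal posterior of $\theta$)*
$$
\pi(d\theta\mid\mathbf y)\propto B_\theta(\mathbf y)\,R_{\theta,u}(\mathbf y)\,\pi(\theta)\,d\theta .
$$

The null set is also present in the original. Lee et al. prove their Lemma 2.1 for almost all levels and then use it at $u=0$, thereby treating zero as a nonexceptional level. Identity (S1) in our proof is the conclusion of that lemma expressed in terms of $\mathbf y$, so it holds at exactly the same levels. On their convention, we therefore obtain their theorem as written. The following example shows that A1 and A2 alone cannot remove the null set.

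**Example 3.1.** Take $\bar\alpha=N(0,1)$ and $t=y-\theta$. Let $g(F)=\Psi\bigl(\int\epsilon^2F(d\epsilon)\bigr)$, where $\Psi$ is the distribution function of this integral under $\mathcal D_\alpha$. The atoms of $F$ are i.i.d. normal and independent of their weights (Ferguson 1973), so $\Psi$ is continuous, and it is positive on $(0,\infty)$. Thus $g(F)$ is uniform on $[0,1]$, and A1 and A2 hold. However, $g(F)=0$ forces $F=\delta_0$. Under any prior satisfying this constraint, $y_1=\theta$. The posterior of $\theta$ is then a point mass, and (iii) fails at $u=0$.

The next two results remove the null set in all three applications of Lee et al. The first covers their moment and regression models, and the second covers their quantile model.

**Corollary 3.2** (basic model). *Suppose that $g^*$ satisfies A1. For any choice of versions, the posterior in model (1) is*

$$
\pi(dF,d\theta\mid\mathbf y)\propto\mathcal D_{\alpha+nF_n}(dF\mid g^*=\theta)\,\frac{h(\theta;g^*,\alpha+nF_n)}{h(\theta;g^*,\alpha)}\,\pi(\theta)\,d\theta,
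$$

*where $F_n=n^{-1}\sum_i\delta_{y_i}$.*

**Proposition 3.3** (prescribed level). *Under A1 and A2, conclusions (i)–(iii) hold at $u=0$ if, for each $\theta$, the following conditions are met.*

*(a) For $\beta=\alpha$ and every $\beta=\alpha+\sum_{i\le n}\delta_{\epsilon_i}$, the measure $h(u;g_\theta,\beta)\,\mathcal D_\beta(\cdot\mid g_\theta=u)$ is weakly continuous at $u=0$.*

*(b) For $u$ near zero, $h(u;g_\theta,\alpha+\sum_{i\le n}\delta_{\epsilon_i})$ is bounded by a function of $(\epsilon_1,\dots,\epsilon_n)$ that is integrable under the urn law (3).*

### 3.3 Limit of the posterior when $n\to\infty$

Lee et al. study two limits of a modified posterior, from which $B_\theta$ is removed. Their limit as $A\to0$ is already a single application of dominated convergence, so we consider only $n\to\infty$.

Write $f_n(\theta)=\log R_{\theta,0}(\mathbf y)$, so that the modified posterior is proportional to $e^{f_n(\theta)}\pi(\theta)$. Their conditions, assumed to hold with probability one, are as follows.

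**(C1)** There are points $\theta_n\to\theta_0$ and symmetric matrices $H_n\to H_0$, with $H_0$ positive definite, such that
$$
f_n(\theta_n+s/\sqrt n)-f_n(\theta_n)=-\tfrac12s^\top H_ns+\rho_n(s).
$$
Here $\rho_n(s)\to0$ for each $s$, and
$$
|\rho_n(s)|\le\frac{c_0\|s\|^3}{2\sqrt n}+s^\top c_n+d_n\qquad(\|s\|<r_0\sqrt n),
$$
where $c_0,r_0>0$, $c_n\to0$ and $\limsup d_n<\infty$.

**(C2)** For every $r>0$, $\ \liminf_n\inf_{\|\theta-\theta_n\|\ge r}n^{-1}\{f_n(\theta_n)-f_n(\theta)\}>0$.

**(C3)** The probability density $\pi$ is continuous and positive at $\theta_0$.

**Theorem 3.4** (Lee et al. 2025, Theorem 3.4). *Under (C1)–(C3), the modified posterior law of $\sqrt n(\theta-\theta_n)$ converges to $N(0,H_0^{-1})$ in total variation with probability one.*

## 4 Application to Quantile Estimation

Fix $0=p_0<p_1<\dots<p_{k+1}=1$ and put $\Delta_j=p_j-p_{j-1}$. An increasing vector $\theta$ cuts the line into $k+1$ cells $S_j=(\theta_{j-1},\theta_j]$, of which the first and last are unbounded. Write $\alpha_j(\theta)=\alpha(S_j)$ and $N_j=nF_n(S_j)$. The prior is carried by vectors for which every $\alpha_j(\theta)>0$. The quantile model has $t=y$ and $g_\theta(F)=(F(S_j)-\Delta_j)_{j\le k}$.

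Under $\mathcal D_\beta$, the vector $(F(S_j))_j$ is Dirichlet and independent of the normalized restrictions $F(\cdot\mid S_j)$ (Ghosal and van der Vaart 2017, Section 4.1). The cDP with cell masses $v_j$ is therefore the law of $\sum_jv_jF(\cdot\mid S_j)$, which is weakly continuous in $v$. Dirichlet densities are continuous at $(\Delta_j)_j$, and only finitely many of them occur as the data vary. Hence Proposition 3.3 applies. Since $B_\theta$ is free of $\theta$, we obtain

$$
\pi(d\theta\mid\mathbf y)\propto\prod_{j=1}^{k+1}\frac{\Delta_j^{N_j}}{[\alpha_j(\theta)]_{N_j}}\;\pi(\theta)\,d\theta,
\qquad [c]_N=\frac{\Gamma(c+N)}{\Gamma(c)}. \tag{5}
$$

Now let the data be i.i.d. from $F_0$, which has density $f_0$ and $p_j$-quantiles $\theta_{0,j}$. Let $\hat\theta_n$ be the vector of sample quantiles. Define

$$
D=\operatorname{diag}\{f_0(\theta_{0,j})\}_{j\le k},\qquad
Q(z)=\sum_{j=1}^{k+1}\frac{(z_j-z_{j-1})^2}{\Delta_j}\quad(z\in\mathbb R^k,\ z_0=z_{k+1}=0).
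$$

**Theorem 4.1.** *Suppose that $f_0$ is Lipschitz and positive at each $\theta_{0,j}$, and that $\pi$ satisfies (C3). Suppose also that $\alpha$ has no atom at any $\theta_{0,j}$ and that $\alpha\ge M'F_0$ for some $M'>0$. Then, under (5), the total variation distance between the law of $\sqrt n(\theta-\hat\theta_n)$ and $N(0,\Sigma)$ tends to zero in probability, where $s^\top\Sigma^{-1}s=Q(Ds)$.*

This is the quantile theorem in the supplement of Lee et al., with the same $\Sigma$. Their local Lipschitz condition on $\alpha$ is relaxed to the absence of atoms.

They use two propositions and six lemmas to check (C1) and (C2). We argue directly, which also avoids a difficulty: (C2) can fail when $k\ge2$. Indeed, if $\alpha$ is nonatomic and $\theta_1,\theta_2$ approach an observation from opposite sides, then $N_2=1$ while $\alpha_2(\theta)\to0$. The likelihood in (5) is then unbounded.

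## 5 Discussion

Each factor of the posterior comes from one step of sampling. The factor $B_\theta$ records the fresh draws from the urn. The numerator of $R_{\theta,u}$ is the predictive density of the functional given the data, and its denominator comes from conditioning on the functional. The remaining factor is the law of $F$ once the data and the functional are both known. For a new model that is not of the form (1), one should check that the desired level is not exceptional, and Proposition 3.3 gives a way to do so.

---

# Supplementary Material

## S1 Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Fix $\theta$, and let $P_{\theta,u}$ be the law of $(\mathbf y,F)$ given $\theta$ in model (4). Run the experiment without the constraint: draw $F\sim\mathcal D_\alpha$, generate $\mathbf y$, and record $U=g_\theta(F)$. Since $U$ is a function of $F$, conditioning on it leaves the law of $\mathbf y$ given $F$ unchanged. So $P_{\theta,u}$ is the conditional law of $(\mathbf y,F)$ given $U=u$.

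Now reveal the variables in the order $y_1,\dots,y_n,U,F$. By (3) and A2, the law of $y_i$ given its predecessors is

$$
\frac{A\,b(y_i;x_i,\theta)\,dy_i+\sum_{j<i}\delta_{y_j}(dy_i)}{A+i-1}
=b_i\cdot\frac{A\,dy_i+\sum_{j<i}\delta_{y_j}(dy_i)}{A+i-1}.
$$

Here $b_i=1$ if $y_i$ repeats an earlier value, and $b_i=b(y_i;x_i,\theta)$ otherwise. The equality holds because finite sets are Lebesgue null. The factors $b_i$ multiply to $B_\theta(\mathbf y)$, and the fractions on the right compose to a $\sigma$-finite measure $\Lambda(d\mathbf y)$ that is free of $\theta$. By (2) and the chain rule, the law of $(\mathbf y,U,F)$ is

$$
B_\theta(\mathbf y)\,\Lambda(d\mathbf y)\;\cdot\;h(u;g_\theta,\alpha+nF_{n,\theta})\,du\;\cdot\;\mathcal D_{\alpha+nF_{n,\theta}}(dF\mid g_\theta=u).
$$

To condition on $U=u$, divide by the density $h(u;g_\theta,\alpha)$ of $U$. For almost every $u$ at which that density is positive, this gives

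$$
P_{\theta,u}(d\mathbf y,dF)=\Lambda(d\mathbf y)\,B_\theta(\mathbf y)\,R_{\theta,u}(\mathbf y)\,\mathcal D_{\alpha+nF_{n,\theta}}(dF\mid g_\theta=u). \tag{S1}
$$

Equality in (S1) can be checked on countably many sets, so Fubini's theorem applies. Thus, for almost every $u$, (S1) holds for almost every $\theta$ under the prior in (4).

Multiply (S1) by $\pi(\theta)\,d\theta$ to get the joint law in (4). As $\Lambda$ involves neither $\theta$ nor $F$, the other factors are proportional to the posterior. Their total mass is the $\Lambda$-density of $\mathbf y$, so it is finite and positive almost surely. This proves (i). The last factor in (S1) is a probability measure in $F$, which gives (ii) and (iii). ∎

**Proof of Corollary 3.2.** Take $t=y$ and replace $g_\theta$ by $g^*$. The unconstrained experiment no longer involves $\theta$. We may therefore take $\Lambda$ to be the law of $\mathbf y$ and $B_\theta=1$, and then $\bar\alpha$ need not have a density. Identity (S1) holds for almost every level, so it holds with $u=\theta$ for $\pi$-almost every $\theta$. Multiply by $\pi(\theta)\,d\theta$ as before. ∎

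## S2 Proof of Proposition 3.3

Fix $\theta$. By A1 and (a), $h(u;g_\theta,\alpha)$ is continuous and positive at zero. Hence (S1) holds along some sequence $u_l\to0$.

Integrate (S1) against $\psi_0(F)\prod_{i\le n}\psi_i(\epsilon_i)$, where the $\psi_i$ are bounded and continuous. The left side becomes

$$
\int\psi_0(F)\prod_{i\le n}\Bigl(\int\psi_i\,dF\Bigr)\,\mathcal D_\alpha(dF\mid g_\theta=u_l),
$$

which converges to its value at zero by (a). The right side does so by (a), (b) and dominated convergence, because the errors have the urn law under $B_\theta\Lambda$.

These test functions determine the joint law of $F$ and the errors, and the errors determine $\mathbf y$. Thus (S1) holds at $u=0$ for every $\theta$, and (i)–(iii) follow as before. ∎

## S3 Proof of Theorem 3.4

Fix a data sequence for which the conditions hold. The density of $\sqrt n(\theta-\theta_n)$ is proportional to

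$$
w_n(s)=\exp\{f_n(\theta_n+s/\sqrt n)-f_n(\theta_n)\}\,\pi(\theta_n+s/\sqrt n).
$$

By (C1) and (C3), $w_n(s)\to w(s)=\pi(\theta_0)e^{-s^\top H_0s/2}$ for each $s$. It suffices to prove convergence in $L^1$, since the normalizing constants then converge to $\int w>0$.

Let $\lambda$ be the least eigenvalue of $H_0$. Choose $0<r\le r_0$ so that $c_0r\le\lambda/4$ and $\pi$ is bounded within distance $2r$ of $\theta_0$. For large $n$ we have $H_n\succeq\frac34\lambda I$ and $\|c_n\|\le1$. So (C1) gives a constant $K$ such that

$$
w_n(s)\le K\exp\bigl(-\lambda\|s\|^2/4+\|s\|\bigr)\qquad(\|s\|<r\sqrt n).
$$

By dominated convergence, $w_n1\{\|s\|<r\sqrt n\}\to w$ in $L^1$. By (C2), the integral of $w_n$ over the remaining region is eventually at most $n^{k/2}e^{-\eta n}$ for some $\eta>0$, which tends to zero. ∎

## S4 Proof of Theorem 4.1

Besides Stirling's formula, we use three standard facts.

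- The sample quantiles satisfy $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ (van der Vaart 1998, Corollary 21.5).
- If $G_n=\sqrt n(F_n-F_0)$ and $r_n\to0$, then $\sup_{|v-v'|\le r_n}|G_n(v)-G_n(v')|\to0$ in probability. This follows from Donsker's theorem (ibid., Theorem 19.3).
- A binomial variable satisfies $P\{\mathrm{Bin}(n,p)=l\}\le e^{-2(l-np)^2/n}$ (Hoeffding 1963).

The posterior density (5) is proportional to $M_nW_n\pi$, where

$$
M_n(\theta)=n!\prod_{j=1}^{k+1}\frac{\Delta_j^{N_j}}{N_j!},\qquad
W_n(\theta)=\prod_{j=1}^{k+1}\frac{N_j!}{[\alpha_j(\theta)]_{N_j}}.
$$

Write $\theta=\hat\theta_n+s/\sqrt n$, and put

$$
Z_{n,j}(s)=\sqrt n\{F_n(\theta_j)-p_j\}\quad(1\le j\le k),\qquad
E_n=\{s:\max_j|s_j|\le n^{1/10}\},
$$

with $Z_{n,0}=Z_{n,k+1}=0$.

*Two estimates.* There are almost surely no ties, so $|F_n(\hat\theta_{n,j})-p_j|\le1/n$. Hence, uniformly on $E_n$,

$$
Z_{n,j}(s)=\sqrt n\{F_0(\theta_j)-F_0(\hat\theta_{n,j})\}+o_p(1).
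$$

Since $f_0$ is Lipschitz, the first term is $f_0(\theta_{0,j})s_j+O_p(n^{-3/10})$. Therefore

$$
\sup_{s\in E_n}\|Z_n(s)-Ds\|\to0\quad\text{in probability}. \tag{S2}
$$

Next, $[c]_N\ge c\,(N-1)!$ for $N\ge1$, so $W_n\le\prod_j\{1+N_j/\alpha_j(\theta)\}$. For fixed $\theta$, the multinomial counts satisfy $\mathbb E\prod_{j\in J}N_j\le\prod_{j\in J}nF_0(S_j)$ for every set $J$ of cells. Expanding the product and using $\alpha\ge M'F_0$ gives $\mathbb EW_n(\theta)\le(1+n/M')^{k+1}$. By Markov's inequality,

$$
n^{-k-2}\int W_n\pi\,d\theta\to0\quad\text{in probability}. \tag{S3}
$$

By the subsequence criterion for convergence in probability, we may assume that (S2), (S3) and $\hat\theta_n\to\theta_0$ hold almost surely. Fix such a data sequence.

*Inside $E_n$.* All estimates in this part are uniform on $E_n$. The numbers

$$
e_j=N_j/n-\Delta_j=(Z_{n,j}-Z_{n,j-1})/\sqrt n
$$

sum to zero and are $O(n^{-2/5})$. Taylor's formula gives

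$$
\sum_jN_j\log\frac{N_j}{n\Delta_j}=\frac n2\sum_j\frac{e_j^2}{\Delta_j}+O(n^{-1/5})=\tfrac12Q(Z_n)+o(1).
$$

Also $\alpha_j(\theta)\to\alpha_j(\theta_0)\ge M'\Delta_j>0$ and $\sum_j\alpha_j(\theta)=A$. By Stirling's formula, there are constants $\kappa_1,\kappa_2>0$ such that

$$
M_n\sim\kappa_1n^{-k/2}e^{-Q(Z_n)/2},\qquad
W_n\sim n^{k+1-A}\prod_j\Gamma(\alpha_j(\theta))\Bigl(\frac{N_j}{n}\Bigr)^{1-\alpha_j(\theta)}\sim\kappa_2n^{k+1-A}.
$$

Define

$$
w_n(s)=(\kappa_1\kappa_2)^{-1}n^{A-1-k/2}\,(M_nW_n\pi)(\hat\theta_n+s/\sqrt n).
$$

By (S2) and (C3), $w_n(s)\to w(s)=\pi(\theta_0)e^{-Q(Ds)/2}$ for each $s$. The inequality $Q(Ds)\le2Q(Z_n)+2Q(Z_n-Ds)$ shows that eventually $w_n\le Ke^{-Q(Ds)/4}$ on $E_n$, for a constant $K$. Since $Q(Ds)$ is positive definite, dominated convergence gives $w_n1_{E_n}\to w$ in $L^1$.

*Outside $E_n$.* Here $|s_j|>n^{1/10}$ for some $j$. The function $Z_{n,j}$ depends only on $s_j$ and is nondecreasing. So, for large $n$, (S2) gives $|Z_{n,j}(s)|\ge cn^{1/10}$, where $c=\frac12\min_if_0(\theta_{0,i})$.

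The multinomial probability $M_n$ is at most the binomial probability obtained by merging the first $j$ cells and merging the rest. Thus

$$
M_n(\theta)\le P\{\mathrm{Bin}(n,p_j)=nF_n(\theta_j)\}\le e^{-2Z_{n,j}^2}\le e^{-2c^2n^{1/5}}.
$$

Together with (S3), this yields

$$
\int_{E_n^c}w_n\,ds\le(\kappa_1\kappa_2)^{-1}n^{A-1}e^{-2c^2n^{1/5}}\int W_n\pi\,d\theta\to0.
$$

Hence $w_n\to w$ in $L^1$, and normalizing proves the theorem. ∎
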